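# LOWER BOUNDS ON THE MIXING COEFFICIENTS OF NON-REVERSIBLE DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a stationary elliptic diffusion in $\mathbb R^d$ with locally bounded drift and locally Lipschitz diffusion matrix. Without any reversibility, we prove that its strong mixing coefficient satisfies $\alpha(t)+P(|X_0|>R)\ge K(R)^{-Ct}$, where $K(R)$ measures the coefficients on a ball of radius $R+1$. For Lipschitz, uniformly elliptic coefficients this gives $\alpha(t)\ge e^{-Ct^2}$. Under polynomial growth and a confinement condition, $\alpha(t)$ is exactly of order $t^ke^{-\gamma t}$ with $\gamma$ finite. These results extend to a class of hypoelliptic equations with additive noise. For isotropic additive noise and a smooth drift, we bound $\gamma$ explicitly: by the Lipschitz constant if the drift is dissipative, and by the entropy production if the invariant density is strongly log-concave with bounded log-Hessian.

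**Keywords:** diffusion, strong mixing, non-reversible drift, spectral gap, trace.

## 1. Introduction

Limit theorems for the statistics of a diffusion usually assume that its mixing coefficients decay fast enough. We ask how fast they can decay.

Let $(X_t)$ be a stationary solution in $\mathbb R^d$ of
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t ,$$
and let
$$\alpha(t)=\sup|P(A\cap B)-P(A)P(B)|,$$
where $A$ depends on the path before some time $s$ and $B$ on the path after time $s+t$.

Upper bounds on $\alpha$ are classical (Veretennikov [19]). Arfi and Lecoutre [2] proved strong consistency of a kernel drift estimate for Lipschitz coefficients, and illustrated their conditions with the rate $\alpha_n\le Ce^{-cn^2}$. Their model is scalar, hence reversible, and for a reversible process the spectral theorem gives $\alpha(t)\ge ce^{-Ct}$.

For $d\ge2$ this argument is lost. A non-reversible drift accelerates convergence (Hwang, Hwang-Ma and Sheu [9]; see Lelièvre, Nier and Pavliotis [13] for the optimal linear drift). Moreover, a non-selfadjoint operator need not have any spectrum. The operator $\partial_x^2+ix$, which governs a Fourier mode of a shear flow, generates a semigroup of norm $e^{-t^3/12}$.

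The lower bounds known to us do not settle the question.

- The completeness theory of Agmon [1] treats the drift as a lower order term on a bounded domain. It does not cover unbounded drifts or degenerate noise.
- Hairer [8] and Brešar and Mijatović [5] use the time needed to return from the tails. This works well for heavy tails, but gives only a doubly exponential bound for Gaussian tails and a linear restoring force.
- Logarithmic convexity (Poon [16]) also gives doubly exponential bounds.
- Eberle and Lörler [6] bound the relaxation time from below. Since the norm of a semigroup is only submultiplicative, this does not limit the asymptotic rate.

We prove an inequality between the mixing coefficient and the tail of the invariant law. For confining drifts we then find the exact order of $\alpha(t)$ and, for isotropic additive noise, explicit bounds on its exponent.

The idea is that very fast mixing would make all eigenvalues but one of a truncated transition operator small, so that its trace would be close to 1. But the trace measures closed paths, and there are many short ones.

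Traces have been used to produce spectrum elsewhere, in particular for Anosov flows by Jin and Zworski, with Naud [10]. Trace constraints on nonnegative matrices are central in Boyle and Handelman [4]. For finite chains, Kolchinsky, Ohga and Ito [11] bound the displacement of eigenvalues in terms of entropy production.

## 2. Main results

Write $\mathcal L$ for the generator, $\mu$ for the law of $X_0$, $f$ for its density and $\langle x\rangle=(1+|x|^2)^{1/2}$. The letters $c,C,p,\delta$ denote positive constants, and $c,C$ may change from line to line. The assumptions are as follows.

**H1.** The process $(X_t)$ is stationary and $\alpha(t)\to0$.

**H2.** One of the following two conditions holds.

*(a) Elliptic case.* The drift $b$ is measurable and locally bounded. The $d\times d$ matrix $\sigma$ is locally Lipschitz and everywhere invertible. We let $K(R)\ge R+1$ be a common bound for $|b|$, $\|\sigma\|$, $\|\sigma^{-1}\|$ and the Lipschitz constant of $\sigma$ on $\{|x|\le R+1\}$.

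*(b) Hypoelliptic case.* The matrix $\sigma$ is constant, of size $d\times r$ with $r\le d$, and:

- $b$ is smooth, with $|\partial^kb(x)|\le C_k\langle x\rangle^p$ for every multi-index $k$;
- there is a finite family $\mathcal Y$, made of columns of $\sigma$ and of their iterated Lie brackets with $b$ and with these columns, such that $\sum_{Y\in\mathcal Y}(Y(x)\cdot\xi)^2\ge c\langle x\rangle^{-p}|\xi|^2$;
- on the boundary of some ball, $b$ does not vanish and has nonzero degree;
- $f>0$ almost everywhere.

In this case we set $K(R)=R+1$.

**H3.** $K(R)\le CR^p$ for $R\ge1$.

**H4.** There is a function $V$ of class $C^2$ such that
$$ce^{c|x|^\delta}\le V(x)\le Ce^{C|x|^p},\qquad \mathcal LV\le(C-c|x|^\delta)V .$$

**Remarks**

A) Lipschitz coefficients with $\sigma^{-1}$ bounded satisfy H2 and H3. If $\sigma$ is bounded and $b(x)\cdot x\le C-c|x|^{1+\delta}$ with $0<\delta\le1$, then H4 holds with $V=e^{\langle x\rangle}$. The degree condition then holds on every large sphere.

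B) Consider the kinetic Langevin equation
$$dy=v\,dt,\qquad dv=-(v+\nabla U(y))\,dt+\sqrt2\,dW .$$
It satisfies H2(b), H3 and H4 if $|\partial^kU|\le C_k\langle y\rangle^p$ for all $k$ and $y\cdot\nabla U\ge c|y|^2-C$. Take $V=\exp\big(\varepsilon(U+|v|^2/2+\varepsilon\, y\cdot v)\big)$ with $\varepsilon$ small.

**Theorem 1.**

*Under H1 and H2, there is a constant $C$ such that*
$$\alpha(t)+P(|X_0|>R)\ \ge\ K(R)^{-Ct}\qquad\text{for all } t\ge1,\ R\ge1 .$$

Let $P_t$ be the transition kernel, and let
$$\beta(t)=\int\sup_A|P_t(x,A)-\mu(A)|\,\mu(dx)$$
be the coefficient of absolute regularity.

**Theorem 2.**

*Assume H1 and one of the following conditions:*

*(i) H2, H3 and H4 hold;*

*(ii) $\sigma=\sqrt2 I$, $b$ is smooth, with no growth restriction, and $\exp\big(t(\Delta+\nabla\log f\cdot\nabla)\big)$ has finite trace on $L^2(\mu)$ for every $t>0$.*

*Then there are $\gamma\in(0,\infty)$ and an integer $k\ge0$ such that*
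$$c\,t^ke^{-\gamma t}\le\alpha(t)\le\beta(t)\le C\,t^ke^{-\gamma t},\qquad t\ge1 .$$

The trace condition in (ii) concerns the invariant density alone. It holds for instance for Gaussian densities, and for $f\propto e^{-\langle x\rangle^p}$ with $p>1$.

**Theorem 3.**

*Assume H1, $\sigma=\sqrt2I$ and $b$ smooth. In each of the following cases theorem 2 applies.*

*(i) If $b$ is $L$-Lipschitz and $b(x)\cdot x\le D-m|x|^2$ with $m>0$, then*
$$\gamma\le 6\,dL\log(1+5L/m)+mD/2 .$$

*(ii) If $f=e^{-U}$ with $mI\le\nabla^2U\le MI$ and $m>0$, then*
$$\gamma\le\max\big(\mathcal E,\ 10^5\,dM^3/m^2\big),$$
*where $\mathcal E=\int|b+\nabla U|^2d\mu$ is the entropy production rate.*

**Corollary**

*Assume H1, H2 and H3.*

*(i) If $|b(x)|+\|\sigma(x)\|\le C\langle x\rangle$, then $\alpha(t)\ge e^{-Ct^2}$ for $t\ge1$.*

*(ii) If $E\exp(|X_0|^\delta)<\infty$, then $\alpha(t)\ge e^{-Ct\log t}$ for $t\ge2$.*

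*(iii) If $\alpha(t)=O(e^{-ct^2})$, then $P(|X_0|>R)\ge e^{-C\log^2R}$ for $R\ge2$. If $\alpha(t)=0$ for some $t$, then $X_0$ has an infinite moment.*

**Remark**

By (i) of the corollary, no Lipschitz uniformly elliptic diffusion, in any dimension, improves on the exponent 2 of the example in [2]. By (iii), that rate would force tails at least as heavy as lognormal ones.

The condition of [2] on the block length $m_n$ requires $(n/m_n)\,\alpha_{m_n}^{2m_n/3n}$ to be bounded. For the diffusions of theorem 2 sampled at a fixed step, this forces $m_n\ge c\sqrt{n\log n}$.

The drift $b(x)=-Lx$ has $\gamma=L$. So theorem 3(i) with $D=0$ is optimal up to a factor of order $d\log(1+5L/m)$. We do not know whether that factor is needed, nor whether the linear dependence on $\mathcal E$ is optimal. We also leave open whether $t^2$ and $t\log t$ can be replaced by $t$ in the corollary.

## 3. Preliminary results

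Under H2 the equation is well posed up to the exit from any ball, so $X$ is Markov. Let $Q_t^R$ be its transition operator killed on leaving $\{|x|<R+1\}$, and let $q_t^R(x,y)$ be the density of $Q_t^R$. As $R\to\infty$, $q_t^R$ increases to the density $p_t$ of $P_t$.

In case H2(a) we write
$$\mathcal L=\operatorname{div}(a\nabla)+\tilde b\cdot\nabla,\qquad a=\sigma\sigma^T/2,\quad \tilde b=b-\operatorname{div}a .$$
Then $q^R$ is the Dirichlet Green function of a uniformly parabolic equation with bounded coefficients. By Aronson [3], it is continuous and positive inside the ball, bounded for each $t>0$, and
$$q^1_t(x,x)\ge ct^{-d/2}\qquad(|x|\le1,\ 0<t\le1).\tag{3.1}$$
In particular $f>0$ almost everywhere in both cases of H2.

Set $\Pi g=\mu(g)$ and
$$\|T\|_*=\sup\Big\{\int|Tg|\,d\mu:\ g\text{ complex valued},\ |g|\le1\Big\}.$$
The Markov property and the covariance inequality for bounded variables give
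$$\alpha(t)\le\|P_t-\Pi\|_*\le8\alpha(t).\tag{3.2}$$

**Lemma 1.** (Weyl, Lidskii; see [18])

*Let $T$ be a compact operator on a Hilbert space, with singular values $s_j$ and eigenvalues $\lambda_j$, counted with algebraic multiplicity. Then $\sum|\lambda_j|^p\le\sum s_j^p$ for $p>0$. If $T$ is of trace class, then $\operatorname{Tr}T=\sum\lambda_j$. The product of two Hilbert–Schmidt operators with kernels $k_1,k_2$ is of trace class, with trace $\iint k_1(x,y)k_2(y,x)\,dx\,dy$.*

The next lemma is the main step. The norm $\|\cdot\|_*$ ignores sets of small probability, so by itself it does not control eigenvalues. We get around this by using the mixing hypothesis twice, the second time through positivity.

**Lemma 2.**

*On a $\sigma$-finite measure space, let $P$ be a Markov kernel with invariant law $\mu=f\,dx$. Let $0\le Q\le P$ be a kernel with a density $q$ vanishing outside $B\times B$. Let $N\ge2$, $n\ge1$, $0<\varepsilon\le1$ and $G=B\cap\{f\ge\sqrt\varepsilon\}$. Suppose that*

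*(a) $B$ has measure at most $N$, and $\int q(x,y)^2dy\le N$ for all $x$;*

*(b) $\iiint_{G^3}q(x,y)q(y,z)q(z,x)\,dx\,dy\,dz\ge2$;*

*(c) $\mu(1-Q1)\le\varepsilon$ and $\|P^n-\Pi\|_*\le\varepsilon$.*

*Then $\varepsilon\ge N^{-68n}$.*

**Proof:**

Let $S=1_GQ1_G$. Since $Q1=0$ outside $B$, we have $\mu(G^c)\le\varepsilon+N\sqrt\varepsilon$. Also $1-S1\le1_{G^c}+(1-Q1)+P1_{G^c}$, so that $\mu(1-S1)\le5N\sqrt\varepsilon$. As $S\le P$,
$$\mu(1-S^n1)=\sum_{i<n}\mu\big(S^i(1-S1)\big)\le5nN\sqrt\varepsilon .$$

Take $v$ with $|v|\le1$ and $\mu(v)=0$, and put $g=|S^nv|$. From $|P^nv-S^nv|\le1-S^n1$ and (c) we get $\mu(g)\le6nN\sqrt\varepsilon$.

The function $h=P^ng-\mu(g)$ satisfies $|h|\le1$ and $\mu(|h|)\le\varepsilon$. Since $f\ge\sqrt\varepsilon$ on $G$, it follows that $\int_Gh^2dx\le\sqrt\varepsilon$. By (a) and the Cauchy–Schwarz inequality,
$$|S^{2n+1}v|\le SP^ng\le\mu(g)+S|h|\le7nN\varepsilon^{1/4}=:\theta .\tag{3.3}$$

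On $L^2(G,dx)$ the operator $S$ has Hilbert–Schmidt norm at most $N$. By (a) it maps $L^2$ into $L^\infty$. So its generalized eigenfunctions for nonzero eigenvalues are bounded, and its eigenvalues satisfy $1\ge|\lambda_1|\ge|\lambda_2|\ge\cdots$. By (b) and lemma 1,
$$2\le\operatorname{Tr}S^3\le1+|\lambda_2|\sum_j|\lambda_j|^2\le1+|\lambda_2|N^2 .$$
Hence $|\lambda_2|\ge N^{-2}$.

Choose a two-dimensional invariant subspace on which $S$ has eigenvalues $\lambda_1,\lambda_2$, and give it the supremum norm. On this subspace $S^{2n+1}$ is a contraction. The subspace contains a unit vector $v$ with $\mu(v)=0$, to which (3.3) applies.

A norm in dimension two is within a factor $\sqrt2$ of a Hilbert norm. In that norm the two singular values of $S^{2n+1}$ are at most $\sqrt2$ and $\sqrt2\,\theta$. Taking determinants,
$$N^{-4(2n+1)}\le|\lambda_1\lambda_2|^{2n+1}\le2\theta=14nN\varepsilon^{1/4}.$$
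Since $14n\le N^{4n}$, we obtain $\varepsilon^{1/4}\ge N^{-17n}$. ∎

**Lemma 3.**

*Under H2, for each $\tau>0$ there is $C$ such that $\|q_\tau^R(x,\cdot)\|_{L^4(dy)}\le K(R)^C$ for all $x$ and all $R\ge1$.*

**Proof:**

In case (a) we use the method of Nash [15]. Write $K=K(R)$. The function $u=q_t^R(x,\cdot)$ solves $\partial_tu=\operatorname{div}(a\nabla u-\tilde bu)$ with zero boundary values, and $\int u\le1$. Put $v=u^2$ and $J(t)=\int u^4$. Then
$$J'=-3\int a\nabla v\cdot\nabla v+6\int v\,\tilde b\cdot\nabla v\le-K^{-C}\|\nabla v\|_2^2+K^CJ .$$
Hölder's inequality gives $\|v\|_1\le J^{1/3}$. Nash's inequality $\|v\|_2^{2+4/d}\le C\|\nabla v\|_2^2\|v\|_1^{4/d}$ then yields
$$J'\le-K^{-C}J^{1+2/(3d)}+K^CJ .$$
Therefore $J(\tau)\le K^C$, whatever the behaviour of $J$ near $0$.

In case (b) we use the following estimate of Kusuoka and Stroock [12]. Suppose that the coefficients of an equation and all their derivatives are bounded, and that $\sum_{Y\in\mathcal Y}(Y(x)\cdot\xi)^2\ge\eta|\xi|^2$ at the starting point $x$, with $0<\eta\le1$. Then the density at time 1 is at most $C\eta^{-C}$. Here $C$ depends only on these bounds, on the dimensions and on the length of the brackets.

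Let $\chi_R$ equal 1 on $\{|x|\le R+1\}$ and 0 outside $\{|x|\le R+2\}$, with derivatives bounded uniformly in $R$. Put $h=\tau(R+1)^{-p}$. Apply the estimate to the drift $h\chi_Rb$ and the noise $\sqrt h\,\sigma$. Their bounds are uniform in $R$, and we may take $\eta=(R+1)^{-C}$ for $|x|<R+1$.

This equation is a time change of the original one until it leaves the ball. Hence $q_h^R\le(R+1)^C$. Since $h\le\tau$, the semigroup property gives the same bound for $q_\tau^R$. The $L^4$ bound follows because $\int q_\tau^R(x,y)\,dy\le1$. ∎

**Lemma 4.**

*Under H2, there is $R_0\ge1$ such that $\operatorname{Tr}Q_t^{R_0}\ge ct^{-d/2}$ for all small $t$.*

**Proof:**

By lemmas 1 and 3 the trace exists. In case (a) the bound follows from (3.1).

In case (b), let $B$ be the closed ball of the degree condition, with $|b|\ge4\eta>0$ on $\partial B$. Choose $R_0$ with $B\subset\{|x|\le R_0\}$. For small $t$, the event
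$$\Omega_t=\Big\{|\sigma W_t|\le\eta t,\ \ \sup_{s\le t}|\sigma W_s|\le t^{1/4}\Big\}$$
has probability at least $ct^{r/2}\ge ct^{d/2}$.

On $\Omega_t$, the solutions $X^x$ started at points $x\in B$ stay within $O(t^{1/4})$ of $x$ up to time $t$, so they are not killed. Since the noise is additive, the map $F(x)=X_t^x-x$ satisfies, uniformly on $B$ and on $\Omega_t$,
$$F(x)=tb(x)+\sigma W_t+O(t^{5/4}),\qquad\|DF(x)\|\le Ct .$$
For $|y|\le\eta t$ we thus have $|F-y-tb|<|tb|$ on $\partial B$. By homotopy invariance of the degree, $F$ takes the value $y$ in $B$.

For every Borel set $A\subset\{|y|\le\eta t\}$, the area formula now gives
$$|A|\le(Ct)^d\,|B\cap F^{-1}(A)|\quad\text{on }\Omega_t .$$
Taking expectations,
$$\int_A\Big(\int q_t^{R_0}(x,x+y)\,dx\Big)dy\ \ge\ ct^{-d/2}|A| .$$
The inner integral equals $\iint q^{R_0}_{t/2}(x,z)\,q^{R_0}_{t/2}(z,x+y)\,dz\,dx$. This is continuous in $y$, because $q_{t/2}^{R_0}$ is square integrable. Its value at $y=0$ is the trace. ∎

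**Lemma 5.**

*Assume H1 and H2. Let $w>0$ be such that $1/w$ and $fw$ belong to $L^2(dx)$. Suppose that $P_t$ is Hilbert–Schmidt on $\mathcal H=L^2(w^{-2}dx)$ for every $t>0$. Then the conclusion of theorem 2 holds, and $P_t-\Pi$ has spectral radius $e^{-\gamma t}$ on $\mathcal H$.*

**Proof:**

The assumptions on $w$ show that $\Pi$ is bounded on $\mathcal H$ and that $\|T\|_*\le C\|T\|_{\mathcal H\to\mathcal H}$. Moreover $\|\cdot\|_*$ is a norm on the bounded operators of $\mathcal H$, since bounded functions are dense and $f>0$ almost everywhere.

Fix $\tau>0$, and let $\rho$ be the spectral radius of the compact operator $T=P_\tau-\Pi$. If $\rho=0$, then its $n$-th root $P_{\tau/n}-\Pi$ has no nonzero eigenvalue either. Lemma 1 then gives $\operatorname{Tr}P_{\tau/n}=1$ for every $n$. This contradicts lemma 4, because $\operatorname{Tr}P_t\ge\operatorname{Tr}Q^{R_0}_t$ by comparison of kernels. So $\rho>0$.

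Let $\lambda_1,\dots,\lambda_l$ be the distinct eigenvalues of $T$ of modulus $\rho$, and $\Pi_j$ their spectral projections. Let $k+1$ be the largest size of their Jordan blocks. In operator norm,
$$T^n=n^k\rho^n\big(M_n+o(1)\big),\qquad M_n=\sum_{j}\Big(\frac{\lambda_j}{\rho}\Big)^n\frac{(T-\lambda_j)^k\Pi_j}{k!\,\lambda_j^k}.$$
The operators $M_n$ lie in a fixed finite-dimensional space. Their norms are bounded above. They are also bounded below, because for some $j$ the operator $M_n\Pi_j$ has a constant nonzero norm.

All norms on that space are equivalent, and $T^n=P_{n\tau}-\Pi$. By (3.2), $\alpha(n\tau)$ is therefore of exact order $n^k\rho^n$. Now H1 forces $\rho<1$.

For the upper bound on $\beta$, note that
$$|P_{(n+1)\tau}(x,A)-\mu(A)|\le\|p_\tau(x,\cdot)w\|_2\,\|T^n\|\,\|1/w\|_2 .$$
The $\mu$-integral of the first factor is at most $\|P_\tau\|_{HS}\|fw\|_2$. So $\beta((n+1)\tau)\le Cn^k\rho^n$.

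Since $\alpha$ and $\beta$ are nonincreasing, the bounds extend to all $t\ge1$, with $\rho=e^{-\gamma\tau}$. The number $\gamma$ is determined by $\alpha$, so it does not depend on $\tau$. ∎

**Lemma 6.**

*Let $\sigma=\sqrt2I$ and let $b$ be smooth.*

*(a) Let $H_R$ be the operator $-\Delta+\frac12\operatorname{div}b+\frac14|b|^2$ on $\{|x|<R+1\}$, with Dirichlet boundary condition. Then*
$$\operatorname{Tr}Q_t^R\ge\operatorname{Tr}e^{-tH_R}.$$

*(b) Let $\nu$ be a measure with a smooth positive density, such that the form $\int|\nabla g|^2d\nu$ has discrete spectrum $e_1\le e_2\le\cdots$ in $L^2(\nu)$. Suppose that*
$$\operatorname{Re}\int\bar g\,\mathcal Lg\,d\nu\le-\int|\nabla g|^2d\nu+A\int|g|^2d\nu\qquad(g\in C_c^\infty).$$
*Then the trace norm of $Q_t^R$ on $L^2(\nu)$ is at most $e^{At}\sum_je^{-te_j}$.*

**Proof:**

(a) Let $\omega$ be the bridge from $x$ to $x$ in time $t$ for the generator $\Delta$. Girsanov's formula, in Stratonovich form, reads
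$$q_t^R(x,x)=(4\pi t)^{-d/2}E\Big[\exp\Big(\tfrac12\!\int_0^tb(\omega)\circ d\omega-\int_0^t\big(\tfrac12\operatorname{div}b+\tfrac14|b|^2\big)(\omega)\,ds\Big);\ \sup|\omega|<R+1\Big].$$
Time reversal preserves the law of $\omega$, the second integral and the event. It changes the sign of the Stratonovich integral. So the exponential of that term may be replaced by its hyperbolic cosine, which is at least 1.

What remains is the Feynman–Kac formula for $e^{-tH_R}(x,x)$, and we integrate in $x$. This is the counterpart, for a real drift, of the diamagnetic inequality [17].

(b) Consider the $n$-dimensional volume spanned in $L^2(\nu)$ by $Q_t^Rg_1,\dots,Q_t^Rg_n$. As long as it is nonzero, its logarithmic derivative is $\sum_i\operatorname{Re}\int\bar h_i\mathcal Lh_i\,d\nu$, where $(h_i)$ is an orthonormal basis of the span. By the min-max principle, this is at most $\sum_{j\le n}(A-e_j)$.

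Hence the singular values of $Q_t^R$ satisfy
$$\prod_{j\le n}s_j\le\prod_{j\le n}e^{t(A-e_j)}\quad\text{for all }n.$$
These inequalities between products imply the corresponding inequality between sums [18]. ∎

## 4. Proofs of theorems

### 4.1 Proof of theorem 1

By lemma 4 we can fix $\tau\le1$ such that $\operatorname{Tr}(Q_\tau^{R_0})^3\ge3$. This trace is a triple integral. Since $f>0$ almost everywhere, there is $\varepsilon_0\in(0,1)$ such that its restriction to $\{f\ge\sqrt{\varepsilon_0}\}^3$ is at least 2.

For $R<R_0$ the theorem holds because $P(|X_0|>R_0)>0$. Let $R\ge R_0$ and $K=K(R)$. We apply lemma 2 with
$$P=P_\tau,\qquad Q=Q_\tau^R,\qquad B=\{|x|<R+1\},\qquad n=\lceil t/\tau\rceil .$$
By lemma 3 and interpolation between $L^1$ and $L^4$, condition (a) holds with $N=K^C$.

Let $\zeta$ be the exit time from $B$. Choose a smooth function $0\le\varphi\le1$, equal to 0 on $\{|x|\le R\}$ and to 1 outside $B$, with two derivatives bounded uniformly in $R$. Itô's formula and stationarity give
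$$\mu(1-Q1)\le E\varphi(X_{\zeta\wedge\tau})\le\mu(\varphi)+\tau\mu(|\mathcal L\varphi|)\le K^CP(|X_0|>R).$$
Together with (3.2), this shows that condition (c) holds with
$$\varepsilon=K^C\big(\alpha(t)+P(|X_0|>R)\big).$$

If $\varepsilon>\varepsilon_0$, the theorem follows at once, since $K\ge2$ and $t\ge1$. Otherwise condition (b) holds, because $q_\tau^R\ge q_\tau^{R_0}$. Lemma 2 then gives $\varepsilon\ge K^{-Cn}$, and $n\le2t/\tau$. ∎

The same proof applies to a stationary, irreducible, non-explosive continuous-time chain on $\{1,2,\dots\}$ with finite, possibly unbounded, jump rates. Use counting measure, $B=\{1,\dots,R\}$ with $R\ge3$, and $Q=1_BP_\tau1_B$. Choose $\tau$ so small that $\sum_{i\le3}P_\tau(i,i)^3\ge2$. The result is
$$\alpha(t)+P(X_0>R)\ge R^{-Ct},\qquad t\ge1 .$$
This gives a quantitative obstruction to stationarity in finite time, a question studied by Glynn and Iglehart [7].

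### 4.2 Proof of theorem 2

In both cases we check the assumptions of lemma 5.

*Case (i).* Take $w=V^{1/6}$, so that $1/w\in L^2$. Fix $\tau>0$. For large $r$, H4 gives
$$\mathcal LV\le-\lambda V+C\lambda\sup_{|y|\le r}V(y),\qquad\lambda=cr^\delta .$$
It follows that $\mu(V)<\infty$ and that
$$P_\tau V(x)\le e^{-\lambda\tau}V(x)+C\sup_{|y|\le r}V(y).$$
Choose for $r$ a small multiple of $|x|^{\delta/p}$. The two-sided bound on $V$ then yields, for some $\delta'>0$,
$$P_\tau V(x)\le CV(x)\,e^{-c|x|^{\delta'}} .\tag{4.1}$$

Since $\mathcal LV\le CV$, we also have
$$\pi_R(x):=P_x\Big(\sup_{s\le\tau}|X_s|\ge R\Big)\le\min\big(1,\ CV(x)e^{-cR^\delta}\big).$$

Write $p_\tau=\sum_{R\ge1}k_R$, with $k_1=q_\tau^1$ and $k_R=q_\tau^R-q_\tau^{R-1}$ for integers $R\ge2$. The total mass of $k_R(x,\cdot)$ is at most $\pi_{R-1}(x)$. By Hölder's inequality, lemma 3 and H3,
$$\|k_R(x,\cdot)w\|_2\le\Big(\int k_R(x,y)V(y)^{1/2}dy\Big)^{1/3}\|q_\tau^R(x,\cdot)\|_4^{2/3}\le(R+1)^C\big(P_\tau V(x)\,\pi_{R-1}(x)\big)^{1/6}.$$
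Because $\log V(x)\le C\langle x\rangle^p$, the sum over $R$ of $(R+1)^C\pi_{R-1}(x)^{1/6}$ is at most $C\langle x\rangle^C$. With (4.1) this gives
$$\|p_\tau(x,\cdot)w\|_2\le Cw(x)\,e^{-c|x|^{\delta'}} .$$

Therefore $\|P_\tau\|_{HS}^2=\int w(x)^{-2}\|p_\tau(x,\cdot)w\|_2^2\,dx$ is finite. By invariance of $\mu$ and Minkowski's inequality, $\|fw\|_2\le C\mu(w)<\infty$.

*Case (ii).* The density $f$ is smooth and positive. The field $u=b-\nabla\log f$ satisfies $\operatorname{div}(fu)=0$, so $u\cdot\nabla$ is antisymmetric in $L^2(\mu)$.

Lemma 6(b), with $\nu=\mu$ and $A=0$, bounds the Hilbert–Schmidt norm of $Q_t^R$ uniformly in $R$. By monotone convergence, $P_t$ is Hilbert–Schmidt on $L^2(\mu)$. Lemma 5 applies with $w=f^{-1/2}$. ∎

### 4.3 Proof of theorem 3

In case (i), theorem 2(i) applies by remark A. We use lemma 6(b) with $\nu=e^{-m|x|^2/2}dx$. Put $v=b+mx$, so that $\mathcal L$ is the Ornstein–Uhlenbeck operator of $\nu$ plus $v\cdot\nabla$. Then
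$$\operatorname{Re}\int\bar g\,v\cdot\nabla g\,d\nu=\tfrac12\int|g|^2(m\,x\cdot v-\operatorname{div}v)\,d\nu\le A\int|g|^2d\nu,\qquad A=\tfrac12(dL+mD).$$
Here $\sum_je^{-se_j}=(1-e^{-ms})^{-d}$.

In case (ii) we take $\nu=\mu$ and $A=0$. When $\nabla^2U\ge mI$, each $e_j$ is at least the corresponding eigenvalue for the Gaussian measure above. This is E. Milman's spectral comparison, a consequence of Caffarelli's contraction theorem [14]. In particular theorem 2(ii) applies.

In both cases, lemmas 1 and 6(b) give
$$\sum_j|\lambda_j(Q_s^R)|\le e^{As}\Big(1+\frac1{ms}\Big)^d .$$
These eigenvalues do not depend on the weight, because the domain is bounded. They satisfy $|\lambda_j(Q_s^R)|=|\lambda_j(Q_t^R)|^{s/t}$.

As $R\to\infty$, $Q_t^R$ tends to $P_t$ in the Hilbert–Schmidt norm of $\mathcal H$. So the nonzero eigenvalues converge with their multiplicities, and $\sum_j|\lambda_j(P_t)|^{s/t}$ obeys the same bound. By lemma 5, all eigenvalues of $P_t$ but one have modulus at most $e^{-\gamma t}$. For $0<s\le t$ we conclude that
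$$\operatorname{Tr}e^{-tH}\le\operatorname{Tr}P_t\le1+e^{-\gamma(t-s)}e^{As}\Big(1+\frac1{ms}\Big)^d .\tag{4.2}$$
Here $H$ is the Friedrichs extension of $-\Delta+\frac12\operatorname{div}b+\frac14|b|^2$ on $\mathbb R^d$. The first inequality follows from lemma 6(a) and the min-max principle.

*Case (i).* The field $b$ points inward on large spheres, so it vanishes at some point $x_0$. Hence
$$H\le-\Delta+\tfrac12dL+\tfrac14L^2|x-x_0|^2 .$$
The spectrum of the harmonic oscillator gives $\operatorname{Tr}e^{-tH}\ge(e^{Lt}-1)^{-d}$.

Take $t=L^{-1}\log(3/2)$ and $s=t/2\ge1/(5L)$. The left side of (4.2) is then at least 2, and so
$$\gamma\le A+\frac ds\log\Big(1+\frac1{ms}\Big)\le\frac{dL+mD}2+5dL\log(1+5L/m).$$
The hypotheses force $L\ge m$, and the stated bound follows.

*Case (ii).* We may assume $\mathcal E<\infty$. The field $u=b+\nabla U$ satisfies $\operatorname{div}u=u\cdot\nabla U$. Therefore
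$$\tfrac12\operatorname{div}b+\tfrac14|b|^2=\tfrac14|\nabla U|^2-\tfrac12\Delta U+\tfrac14|u|^2 .$$
The unitary map $g\mapsto g\sqrt f$ identifies $H$ with the operator on $L^2(\mu)$ whose form is
$$\int\big(|\nabla g|^2+\tfrac14|u|^2|g|^2\big)\,d\mu .$$

The unit vectors $\psi_\xi(x)=e^{i\xi\cdot x}$ lie in its form domain and have energy $|\xi|^2+\mathcal E/4$. For any unit vector $g$ of $L^2(\mu)$, Plancherel's formula gives
$$\int|\langle g,\psi_\xi\rangle|^2d\xi\le(2\pi)^d\sup f .$$
Also $\sup f\le(M/2\pi)^{d/2}$, since $\nabla^2U\le MI$. We expand in an eigenbasis of $H$ and use Jensen's inequality:
$$\operatorname{Tr}e^{-tH}\ \ge\ \frac{\int\langle\psi_\xi,e^{-tH}\psi_\xi\rangle\,d\xi}{(2\pi)^d\sup f}\ \ge\ e^{-t\mathcal E/4}\,(2Mt)^{-d/2}.$$

Put $\kappa=M/m$, $y=\gamma/(dm)$ and $\ell=1+\log(1+y)$. Choose $s=d/\gamma$ and $t=d\ell/\gamma$. The right side of (4.2) then equals $2\le4^{d/2}$. Taking logarithms,
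$$\mathcal E\ \ge\ \frac{2\gamma}{\ell}\,\log\frac{y}{8\kappa\ell}.$$

Suppose that $\gamma\ge10^5dM^3/m^2$, that is, $y\ge10^5\kappa^3$. Then $\ell\le2y^{1/6}$ and $\kappa\le y^{1/3}/46$, so that
$$\frac y{8\kappa\ell}\ge2\sqrt y\ge\sqrt{e(1+y)}=e^{\ell/2}.$$
Hence $\mathcal E\ge\gamma$. ∎

### 4.4 Proof of corollary

By theorem 1 and H3,
$$\alpha(t)+P(|X_0|>R)\ge R^{-Ct}\qquad(t\ge1,\ R\ge2).\tag{4.3}$$

(i) Fix $r$ with $P(|X_0|\le r)\ge1/2$. Linear growth gives $\mathcal L\langle x\rangle^{-1}\le C\langle x\rangle^{-1}$, and so
$$P_x(|X_t|\le r)\le\langle r\rangle e^{Ct}/\langle x\rangle .$$
This is at most $1/4$ when $|x|>R=e^{C't}$, for a suitable $C'$. The events $\{|X_0|>R\}$ and $\{|X_t|\le r\}$ therefore show that $P(|X_0|>R)\le4\alpha(t)$. Now (4.3) gives $5\alpha(t)\ge e^{-CC't^2}$.

(ii) Take $R=t^{2/\delta}$. The tail term in (4.3) is $O(e^{-t^2})$, which is negligible compared with $R^{-Ct}$. This proves the bound for large $t$, and monotonicity of $\alpha$ extends it to $t\ge2$.

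(iii) If $\alpha(t)=O(e^{-ct^2})$, take for $t$ a large multiple of $\log R$. Then $\alpha(t)\le\frac12R^{-Ct}$, and (4.3) gives the tail bound. If $\alpha(t)=0$, we may assume $t\ge1$. Then (4.3) bounds the tail below by a fixed negative power of $R$, so some moment is infinite. ∎
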